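# Stopping CART at the First End Cut

Claude

*Autonomous unpublished manuscript*

**Abstract.** CART tends to divide a node evenly when the response has a clear trend there, and to cut near an edge when it does not. The second tendency, end-cut preference, is usually treated as a defect. We show that it can serve as a stopping rule. Our main theorem holds for every bounded regression function and for unmodified CART splits, without sample splitting: below any large node whose signal has fallen to the noise level, the connected cluster of balanced splits has $O(\log n/\log\log n)$ nodes. Under a condition that keeps population splits balanced, stopping each branch at its first end cut therefore attains the minimax integrated rate up to a logarithm. If clusters with fewer than $\log n$ splits are also discarded, the tree adapts pointwise, up to logarithms, to sparsity, local anisotropic smoothness and the local noise variance. The rule sees only node counts. In a model with multiplicative noise, it beats every cost-complexity pruning and every impurity threshold by a power of $n$ in locally normalized uniform loss. The main technical tool is a union bound over data-dependent nodes in which the optimality of each split pays for the choice of its location.

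## 1 Introduction

A regression tree needs a rule for splitting and a rule for stopping. For the first, the sum of squares criterion of CART [2] is standard. For the second, one usually compares impurity reductions with a threshold or penalty, which must be calibrated to the noise.

Klusowski [12] studied another feature of a split, its *node balancedness* $4P(\mathbf t_L)P(\mathbf t_R)$. He expressed it at the population optimum through the impurity reduction and the partial dependence function, and bounded it away from zero for regression functions that are not too flat. His finite sample versions assume that the empirical split is near a population split. That assumption cannot be expected to hold in deep nodes, where noise dominates and CART prefers end cuts. This suggests three questions.

- How far can balanced splits persist once the signal is exhausted?
- Does the loss of balancedness mark the right place to stop, on all branches at once?
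- Can a rule based on balancedness do anything that pruning cannot?

End-cut preference goes back to [2, Section 11.8]. Ishwaran [11] argued that it helps a tree recover from splits on noisy variables, while others change the criterion to remove it [20]. Cattaneo, Klusowski and their coauthors [3, 4] showed that it can destroy uniform convergence rates, and Xu, Cai and Tan [19] extended their analysis to weak signals. These analyses of split location treat one split at a time. Our questions concern polynomially many nodes, whose faces were selected using the same noise that determines the next split.

The strongest pointwise guarantees we know of for CART are also in [19]. There an impurity threshold, calibrated to a global sub-Gaussian bound, is shown to adapt to local smoothness, and a minimum leaf size is shown not to. Miftachov and Reiß [16] stop by comparing residuals with an estimated noise level. We show that node counts alone suffice for spatial adaptation, and that they replace the global noise bound in the rate by the variance at the query point. The price is a fixed dimension and a stronger condition on the regression function, discussed in Section 6.

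We observe $n$ independent copies $(\mathbf X_i,Y_i)$ of $(\mathbf X,Y)\in[0,1]^d\times\mathbb R$, with $d$ fixed. The model is $Y=f(\mathbf X)+\varepsilon$, where $f$ is bounded, $\mathbb E[\varepsilon\mid\mathbf X]=0$ and $\sigma^2(\mathbf x)=\mathrm{Var}(\varepsilon\mid\mathbf X=\mathbf x)$.

## 2 Organization

Sections 3 and 4 fix notation and define the stopping rules. Section 5 states the main results, and Section 6 gives regression functions to which they apply. Section 7 compares the rules with pruning, and Section 8 treats classification. The theorems are proved in Section 9 and the supporting statements in Appendix A.

## 3 Notation and definitions

Write $L=\log n$. A *box* $A$ is a product of $d$ subintervals of $[0,1]$, with side lengths $\ell_j(A)$. Let $N(A)$ be the number of observations in $A$ and $\overline Y_A$ their mean response. Put

$$\mathbb P(A)=\mathbb P[\mathbf X\in A],\qquad \mu(A)=\mathbb E[Y\mid\mathbf X\in A],\qquad \varepsilon(A)=\sum_{\mathbf X_i\in A}\varepsilon_i .$$

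The oscillation, noise level and signal-to-noise ratio of $A$ are

$$\omega(A)=\sup_Af-\inf_Af,\qquad \sigma_A=\sup_A\sigma,\qquad Q(A)=N(A)\,\omega^2(A)/\sigma_A^2 .$$

Positive constants $c,C$ may change from line to line. *With high probability* means with probability at least $1-1/n$ for all sufficiently large $n$.

## 4 Preliminaries

Splitting a node $\mathbf t$ at $X_j=s$ creates daughters $\mathbf t_L,\mathbf t_R$, with conditional probabilities $P_L,P_R$ and sample proportions $\widehat P_L,\widehat P_R$. The empirical and population impurity reductions are

$$\widehat\Delta(j,s;\mathbf t)=\widehat P_L\widehat P_R(\overline Y_{\mathbf t_L}-\overline Y_{\mathbf t_R})^2,\qquad \Delta(j,s;\mathbf t)=P_LP_R(\mu(\mathbf t_L)-\mu(\mathbf t_R))^2. \tag{1}$$

CART maximizes $\widehat\Delta$ over splits that leave an observation in each daughter, with $s$ an observed value of $X_j$ in $\mathbf t$. Ties are broken arbitrarily. The *maximal tree* is grown until each node holds one observation, and "node" always means a node of this tree. We write

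$$z(\mathbf t)=\max_{j,s}\big(N(\mathbf t)\widehat\Delta(j,s;\mathbf t)\big)^{1/2}.$$

Fix a sequence $\delta=\delta_n$ with

$$\delta\to0,\qquad \log(1/\delta)=o(\log\log n), \tag{2}$$

for example $4\delta=1/\log\log n$. A split is *balanced* if its sample balancedness $4\widehat P_L\widehat P_R$ is at least $4\delta$. Otherwise it is an *end cut*.

**Definition 1 (Balanced cluster).** The cluster of a node $\mathbf t$ is empty if $\mathbf t$ is terminal or its split is an end cut. Otherwise it consists of $\mathbf t$ and the clusters of its two daughters. Its size is $M(\mathbf t)$.

**Definition 2 (End-cut stopping).** The tree $T_k$ starts at the root and splits a node if and only if $M(\mathbf t)\ge k$. Its prediction $\widehat Y_k(\mathbf x)$ is the mean response in the terminal node containing $\mathbf x$.

Thus $T_1$ stops each branch just before its first end cut, and $T_L$ also collapses every subtree of $T_1$ with fewer than $\log n$ splits. Both are determined by the node counts of the maximal tree.

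## 5 Summary of results

### 5.1 Distributional assumptions

The following hold throughout, for some $B\ge1$.

**Assumption 1.** The density of $\mathbf X$ satisfies $1/B\le p_{\mathbf X}\le B$.

**Assumption 2.** We have $\sigma>0$ almost everywhere, $\mathbb E[e^{u\varepsilon}\mid\mathbf X]\le e^{B^2\sigma^2(\mathbf X)u^2/2}$ for all real $u$, and

$$\sigma_A\le B\big(\inf_A\sigma+\omega(A)\big)\quad\text{for every box }A. \tag{3}$$

Condition (3) holds if $\sigma$ varies by a bounded factor. It also holds for multiplicative noise, $\sigma\propto|f|$. In Theorems 1–3 the constants depend only on $d$, $B$ and the parameters fixed in the statement. The required sample size depends on these and on $(\delta_n)$.

### 5.2 Size of balanced clusters

Our main result places no structural condition on $f$.

**Theorem 1.** *Fix $a,\Gamma>0$. With high probability, every node with $N(\mathbf t)\ge n^a$ and $Q(\mathbf t)\le\Gamma\log n$ satisfies*

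$$M(\mathbf t)\le C\,\frac{\log n}{\log\log n}.$$

The difficulty is that end-cut preference rests on the law of the iterated logarithm at the faces of a node. A random walk has exceptional *slow points* where this law fails [6, 8], and a face chosen by CART might be one of them.

The proof uses the optimality of the splits. On each side of an optimal split, the partial sums of the errors essentially keep one sign. This has probability about $1/N(\mathbf t)$, which cancels the number of possible locations. If a daughter then has a small value of $z$, the same walk also stays below a square root boundary, an event of the kind studied in [1]. Over many splits this additional cost is prohibitive. It follows that about half the splits in a large cluster must have $z^2$ at least of order $\sigma^2\log\log n$. This is more than a large balanced tree can extract from noise.

For the converse, call a box $\mathbf t$ of positive volume *$\kappa$-regular* if

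$$\sup_{j,s}\Delta(j,s;\mathbf t)\ge\kappa\,\omega^2(\mathbf t). \tag{4}$$

Hypotheses on regularity always refer to boxes of positive volume.

**Theorem 2.** *Fix $\kappa>0$. There are constants $\alpha,\Gamma_0,C>0$ such that the following hold with high probability.*

*(a) Every $\kappa$-regular node with $\min\{N(\mathbf t),Q(\mathbf t)\}\ge\Gamma_0\log n$ is split with $\widehat P_L\widehat P_R\ge\alpha$.*

*(b) If every box is $\kappa$-regular, then every node with $\min\{N(\mathbf t),Q(\mathbf t)\}\ge(\log n)^C$ has $M(\mathbf t)\ge\log n$.*

### 5.3 Oracle inequality and rates

In the spirit of local bandwidth selection [13], we compare with the best trade-off between bias and standard error on the branch of $\mathbf x$:

$$e(\mathbf x)=\min_{\text{nodes }\mathbf t\ni\mathbf x}\Big\{\omega(\mathbf t)+\frac{\sigma(\mathbf x)}{\sqrt{N(\mathbf t)}}\Big\}.$$

**Theorem 3.** *Fix $a,\kappa>0$. With high probability, the following hold simultaneously for all $\mathbf x$ with $0<e(\mathbf x)\le n^{-a}\sigma(\mathbf x)$.*

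*(a) If every box containing $\mathbf x$ is $\kappa$-regular, then*
$$|\widehat Y_1(\mathbf x)-f(\mathbf x)|\le\delta^{-CL/\log L}e(\mathbf x)=n^{o(1)}e(\mathbf x).$$

*(b) If every box is $\kappa$-regular, then*
$$|\widehat Y_L(\mathbf x)-f(\mathbf x)|\le(\log n)^Ce(\mathbf x).$$

Suppose now that $f$ depends only on the coordinates in a nonempty set $\mathcal S$. Following [19], say that $f$ has exponents $(\beta_j)_{j\in\mathcal S}$ at $\mathbf x$ if

$$|f(\mathbf y)-f(x_j,\mathbf y_{\setminus j})|\le H|y_j-x_j|^{\beta_j}\quad\text{for all }\mathbf y\in[0,1]^d,\ j\in\mathcal S. \tag{5}$$

Define $\beta$ by $1/\beta=\sum_{j\in\mathcal S}1/\beta_j$. The exponents may vary with $\mathbf x$.

**Theorem 4.** *Fix $a,\kappa,H,\beta_0>0$ and a distribution of $(\mathbf X,Y)$ with $p_{\mathbf X}$ continuous. The following hold with high probability, with constants that may depend on the distribution.*

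*(a) Simultaneously for all $\mathbf x$ at which $f$ has exponents in $[\beta_0,1]$ and $\sigma(\mathbf x)\ge n^{a-\beta}$, statements (a) and (b) of Theorem 3 hold with $e(\mathbf x)$ replaced by*
$$\big(\sigma^2(\mathbf x)/n\big)^{\beta/(2\beta+1)}.$$

*(b) If every box is $\kappa$-regular, $\inf\sigma>0$, and $f$ has the same exponents in $[\beta_0,1]$ at every point, then*
$$\int(\widehat Y_1-f)^2\,d\mathbb P_{\mathbf X}\le C\Big(\frac{\log n}{n}\Big)^{2\beta/(2\beta+1)}.$$

These are the minimax exponents for anisotropic Hölder classes. The features may be dependent, and the rule knows nothing about $\mathcal S$, $\beta_j$, $\kappa$, $B$ or $\sigma$.

**Remark 1.** The results are asymptotic. The proof needs $\log\log n$ to be large, so it says nothing about practical sample sizes. We do not prove that the order in Theorem 1 is sharp.

## 6 Assumptions on the regression function

Condition (4) comes from [12, Theorem 8], which bounds population balancedness below by the impurity reduction over the squared oscillation of the partial dependence function. Replacing $\omega^2(\mathbf t)$ by the conditional variance of $f$ gives the weaker *sufficient impurity decrease* condition [5, 15, 19]. That condition permits a jump arbitrarily close to a face, where an end cut is the correct split. A rule that stops at end cuts therefore needs something more.

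**Proposition 1.** *Let the features be independent. Every box is $\kappa$-regular, for some $\kappa>0$, in each of the following cases.*

*(a) $f\in C^1$, and $\partial_jf$ has no zero for $j\in\mathcal S$.*

*(b) $f=\sum_{j\in\mathcal S}f_j(x_j)$, and for some $C,\gamma>0$ each $g=f_j$ satisfies*
$$|g(u)-g(v)|\le C\big(\sup_Ig-\inf_Ig\big)\big(|u-v|/|I|\big)^\gamma \tag{6}$$
*for all intervals $I$ and $u,v\in I$. This includes $|u-u_0|^\gamma$ for $0<\gamma\le1$, and every $g\in C^R$ whose first $R$ derivatives have no common zero.*

*Suppose instead that $f\in C^R$ satisfies the non-flatness condition of [12, Theorem 2]: for each $j\in\mathcal S$ and $u\in[0,1]$, some $\partial_j^rf$ with $1\le r\le R$ has no zero on $\{x_j=u\}$. Then for almost every $\mathbf x$ there is $\kappa>0$ such that every box containing $\mathbf x$ is $\kappa$-regular.*

Under the non-flatness condition, with continuous marginal densities, $T_1$ thus has error at most $n^{-1/(\#\mathcal S+2)+o(1)}$ at almost every point. No additivity is needed.

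## 7 Comparison with pruning

For $\tau\ge0$, consider two standard trees. The first stops at $\mathbf t$ when $z^2(\mathbf t)\le\tau$. The second is a cost-complexity pruning of the maximal tree, minimizing the residual sum of squares plus $\tau$ times the number of terminal nodes.

**Proposition 2.** *Let $X$ be uniform on $[0,1]$ and $Y=X(1+\xi)$, with $\xi$ an independent standard normal variable. Put*
$$\mathcal L(\widehat Y)=\sup_{n^{-1/2}\le x\le1}\frac{|\widehat Y(x)-x|}{(x^2/n)^{1/3}}.$$
*With probability tending to one, $\mathcal L(\widehat Y_L)\le(\log n)^C$, while both standard trees have $\mathcal L\ge n^{1/5}$ for every $\tau\ge0$.*

The lower bound holds for all $\tau$ at once, so it covers cross-validation. It does not cover thresholds normalized by a variance estimate in each node, as in [10]. Theorem 3 shows that the node counts make such an estimate unnecessary.

## 8 Extension to classification trees

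For $Y\in\{-1,+1\}$, Gini impurity is variance impurity and $\sigma^2=1-f^2$. Assumption 2 holds when the class probabilities are bounded away from zero and one. The proofs allow discrete errors and ties, so Theorems 1–4 apply to the estimation of class probabilities.

## 9 Proofs and additional results

We take $n$ sufficiently large throughout. Almost surely, the observed values of each coordinate are distinct. The first two lemmas are standard and are proved in Appendix A.

**Lemma 1.** *With probability at least $1-Cn^{-2}$, every box $A$ satisfies*

$$N(A)\le2n\mathbb P(A)+CL,\qquad n\mathbb P(A)\le2N(A)+CL, \tag{7}$$
$$|\varepsilon(A)|\le C\sigma_A\sqrt{N(A)L}, \tag{8}$$
$$\Big|\sum_{\mathbf X_i\in A}\big(f(\mathbf X_i)-\mu(A)\big)\Big|\le C\omega(A)\sqrt{N(A)L}\quad\text{if }\mathbb P(A)>0. \tag{9}$$

By (7), $N(A)$ and $n\mathbb P(A)$ are within a factor of $3$ once either exceeds a large multiple of $L$.

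**Lemma 2.** *Consider $k\le n$ independent centered variables with variances at least $1/(4B^2)$ and moment generating functions at most $e^{B^2u^2/2}$. For $y\ge\sqrt L$, the probability that all their partial sums are at least $-y$ is at most $Cy/\sqrt k$.*

### 9.1 Proof of Theorem 1

Condition on a design satisfying (7). Every possible node belongs to a family $\mathcal B$ of at most $(n+2)^{2d}$ boxes determined by the design. Fix $\mathbf t_0\in\mathcal B$ with $N(\mathbf t_0)\ge n^a$ and $Q(\mathbf t_0)\le\Gamma L$, and rescale $Y$ so that $\sigma_{\mathbf t_0}=1$. Then $\omega(\mathbf t_0)=o(1)$, so (3) gives $1/(2B)\le\sigma\le1$ on $\mathbf t_0$. Every box $\mathbf t\subset\mathbf t_0$ has $N(\mathbf t)\omega^2(\mathbf t)\le\Gamma L$. When (8) holds, it follows that

$$z(\mathbf t)\le C\sqrt L,\qquad |f(\mathbf X_i)-\overline Y_{\mathbf t}|\le C\sqrt{L/N(\mathbf t)}\quad(\mathbf X_i\in\mathbf t). \tag{10}$$

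A *scheme* $U$ is a rooted tree of boxes from $\mathcal B$ inside $\mathbf t_0$, each equipped with a balanced split. Each box other than the top one is a daughter of its parent, and all daughters must hold at least $n^{a/2}$ observations. The set of schemes depends only on the design. A scheme is *optimal* if each of its splits maximizes $\widehat\Delta$. Put

$$K^2=\frac{\log L}{400B^2},\qquad r=\lceil L^{1/4}\rceil,\qquad q=\lceil e^{\sqrt L}\rceil .$$

**Lemma 3.** *Outside an event of conditional probability at most $n^{-2d-3}$, if (8) holds, then every optimal scheme with $r\le|U|<2r$ has at least $|U|/2$ boxes with $z(\mathbf t)>K$.*

*Proof.* If the conclusion fails for $U$, then at least $|U|/3$ boxes other than the top one have $z\le K$. Call these boxes *marked*.

**Step 1: disjoint strips.** This step applies to any scheme with $|U|<2r$. Since $\delta^{2r}=q^{-o(1)}$, the boxes of $U$ and their daughters have counts within a factor $q^{o(1)}$ of each other. By (7) and Assumption 1, so do their volumes. All of them lie in the top box, so their side lengths in any given direction are also within a factor $q^{o(1)}$.

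For $\mathbf t\in U$, let $k_{\mathbf t}$ be the largest integer with $q^{k_{\mathbf t}}\le N(\mathbf t)q^{-4}$. Then

$$\tfrac a3\sqrt L\le k_{\mathbf t}-1\le\sqrt L,\qquad q^{k_{\mathbf t}-1}>N(\mathbf t)q^{-6}. \tag{11}$$

For a daughter $D$ of $\mathbf t$ and $m\le q^{k_{\mathbf t}}$, let $D_m$ be the thinnest slab of $D$ that adjoins the splitting hyperplane and holds $m$ observations. The largest of these slabs is the *strip* of $D$. By (7), its width is at most $Cq^{-4}$ times the corresponding side of $\mathbf t$. This is at most $q^{-3}$ times the corresponding side of any box or daughter of $U$.

Let $D_m^\circ$ be $D_m$ with the strips created by all proper ancestors of $\mathbf t$ in $U$ removed. If an ancestor splits in the same direction as $\mathbf t$, the two hyperplanes are separated by a whole daughter of $\mathbf t$, so their strips are disjoint. If it splits in another direction, its strips meet $D$ in at most one layer, which lies along a face of $D$ and has relative width at most $q^{-3}$.

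Hence $D_m^\circ$ is a box. Moreover, $D_m\setminus D_m^\circ$ is a disjoint union of at most $2d$ boxes, of total volume at most $2dq^{-3}\mathrm{vol}(D_m)$. By (7),

$$N(D_m\setminus D_m^\circ)\le C(q^{-3}m+L). \tag{12}$$

By construction, the trimmed strips of different daughters in the scheme are disjoint.

**Step 2: consequences of optimality.** Suppose that $U$ is optimal and (8) holds. Choose $\eta_D\in\{-1,+1\}$ with $\eta_D(\overline Y_D-\overline Y_{\mathbf t})\ge0$. Write $N=N(\mathbf t)$ and $g(k)=\sqrt{k(N-k)/N}$. By (1),

$$\eta_D\sum_{\mathbf X_i\in D}(Y_i-\overline Y_{\mathbf t})=z(\mathbf t)\,g(N(D)).$$

Moving the split past the observations in $D_m$ cannot improve it. The same signed sum over $D\setminus D_m$ is therefore at most $z(\mathbf t)g(N(D)-m)$. The function $g^2$ is $1$-Lipschitz and $g^2(N(D))\ge\delta N$. Subtracting gives

$$\eta_D\sum_{\mathbf X_i\in D_m}(Y_i-\overline Y_{\mathbf t})\ge-\frac{z(\mathbf t)\,m}{\sqrt{\delta N}}.$$

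By (10) and $m\le Nq^{-4}$,

$$\eta_D\,\varepsilon(D_m)\ge-Cm\sqrt{L/(\delta N)}\ge-\sqrt m/q .$$

If $D$ is marked, consider the split of $D$ that separates the observations in $D_m$. Since $z(D)\le K$, we have $|\sum_{\mathbf X_i\in D_m}(Y_i-\overline Y_D)|\le K\sqrt m$. By (10) applied to $D$, this gives $\eta_D\,\varepsilon(D_m)\le(K+1/q)\sqrt m$.

Now set $W_m=\eta_D\,\varepsilon(D_m^\circ)$. By (8) and (12), $|W_m-\eta_D\varepsilon(D_m)|\le\sqrt m/q+CL$. Thus, for $q\le m\le q^{k_{\mathbf t}}$,

$$|W_m|\le C\sqrt{mL},\qquad W_m\ge-\frac{2\sqrt m}q-CL,\qquad W_m\le(K+1)\sqrt m\ \text{ if $D$ is marked}. \tag{13}$$

**Step 3: independent events.** For $1\le i\le k_{\mathbf t}-1$, put $\nu=q^i$. Let $J=\lceil L^2\rceil$, $h_0=\lfloor\log q/\log J\rfloor$ and $m_h=J^h\nu$. Define

$$\mathcal F_{D,i}=\{W_m-W_\nu\ge-C\sqrt{\nu L}\ \text{ for all }\nu<m\le q\nu\},$$
$$\mathcal G_{D,i}=\{W_{m_h}-W_{m_{h-1}}\le2K\sqrt{m_h}\ \text{ for all }1\le h\le h_0\}.$$

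For a suitable $C$, (13) implies $\mathcal F_{D,i}$ for every daughter and $\mathcal G_{D,i}$ for every marked daughter.

We bound the probability of these events for a *fixed* scheme, signs and marks, without conditioning on optimality or on (8). Both events depend only on the signed errors in $D_{q\nu}^\circ\setminus D_\nu^\circ$. By Step 1, different pairs $(D,i)$ are independent. By (12), this set holds at least $q\nu/2$ observations, so Lemma 2 gives

$$\mathbb P[\mathcal F_{D,i}]\le C\sqrt{L/q}.$$

The $h$th increment in $\mathcal G_{D,i}$ has at least $m_h/2$ terms, so $2K\sqrt{m_h}$ is at most $6BK$ standard deviations. By the Berry–Esseen theorem, the increment exceeds this level with probability at least $1-\Phi(6BK)-C/\sqrt q\ge L^{-1/10}$. The increments are independent, so

$$\mathbb P[\mathcal G_{D,i}]\le\exp(-h_0L^{-1/10})\le\exp(-L^{1/3}).$$

The event $\mathcal F_{D,i}$ is increasing in the signed errors and $\mathcal G_{D,i}$ is decreasing. Harris's inequality [9] says that such events are negatively correlated under any product measure. The probability of their intersection is therefore at most the product of the two bounds.

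**Step 4: the union bound.** By (11), the $\mathcal F$ events of the two daughters of $\mathbf t$ contribute a factor at most

$$(C^2L/q)^{k_{\mathbf t}-1}\le\frac{(C^2L)^{\sqrt L}q^6}{N(\mathbf t)}\le\frac{\exp(L^{2/3})}{N(\mathbf t)}.$$

Each mark contributes a further factor at most $\exp(-aL^{5/6}/3)$.

A box $\mathbf t$ has at most $dN(\mathbf t)$ splits. For a given top box and tree shape, summing from the bottom up shows that $\sum_U\prod_{\mathbf t\in U}(dN(\mathbf t))^{-1}\le1$. For $|U|=u$ there are at most $4^u$ shapes, $4^u$ choices of signs and $2^u$ choices of marks. The total probability is at most

$$(n+2)^{2d}\sum_{u\ge r}\Big(32d\exp\big(L^{2/3}-aL^{5/6}/9\big)\Big)^u\le\exp(CL-cL^{13/12})\le n^{-2d-3}.\qquad\square$$

For a box $\mathbf t$ of a scheme, let $\psi_{\mathbf t}\in\mathbb R^n$ be the unit vector with

$$\langle\psi_{\mathbf t},Y\rangle=\big(N(\mathbf t)\widehat P_L\widehat P_R\big)^{1/2}(\overline Y_{\mathbf t_L}-\overline Y_{\mathbf t_R}).$$

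The vectors of a scheme are orthonormal and orthogonal to constants. The next lemma says that balanced trees can fit little more noise than the dyadic trees of [7].

**Lemma 4.** *Outside an event of conditional probability at most $n^{-2d-3}$, every scheme with top box $\mathbf t_0$ satisfies*
$$\sum_{\mathbf t\in U}\langle\psi_{\mathbf t},\varepsilon\rangle^2\le C\big(|U|\log(1/\delta)+L\big).$$

*Proof.* Fix $u=|U|$. Let $V$ be the union, over these schemes, of the unit balls of $\mathrm{span}\{\psi_{\mathbf t}:\mathbf t\in U\}$. We first bound $w(V)=\mathbb E\sup_{v\in V}\langle v,\zeta\rangle$, where $\zeta$ is standard Gaussian in $\mathbb R^n$.

To an interval with length in $(2^{-k-1},2^{-k}]$ and left endpoint in $[i2^{-k},(i+1)2^{-k})$, assign the *hull* $[i2^{-k},(i+2)2^{-k}]$. The hull $\widetilde D$ of a box $D$ is the product of the hulls of its sides. Its volume is at most $4^d\mathrm{vol}(D)$, so (7) gives $N(\widetilde D)\le CN(D)$ for every daughter in a scheme.

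A balanced split shortens one side by a factor of at most $C/\delta$. Given the parent's hull, each daughter therefore has at most $C/\delta$ possible hulls. Grouping schemes by their shape and all their hulls gives at most $(C/\delta)^{2u}$ groups.

Within a group, we have

$$\sum_{\mathbf t\in U}\langle\psi_{\mathbf t},\zeta\rangle^2\le\sum_D\frac{\zeta(D)^2}{N(D)}\le C\sum_D\max_{\text{boxes }A\subset\widetilde D}\frac{\zeta(A)^2}{N(\widetilde D)},$$

where $D$ runs over the $2u$ daughters. The right side depends only on the group. Boxes have VC dimension $2d$, so Dudley's entropy bound [17, Chapter 8] and Gaussian concentration show that each maximum has expectation at most $C$. The supremum of $\langle v,\zeta\rangle$ over a group thus has mean at most $C\sqrt u$. It is also $1$-Lipschitz in $\zeta$. Maximizing over the groups gives $w(V)\le C\sqrt{u\log(1/\delta)}$.

We now use Talagrand's comparison theorem in the form of [14, Theorem 4.1]. If a process on $V$ satisfies $\|Z_v-Z_{v'}\|_{\psi_2}\le b\|v-v'\|$, then with probability at least $1-e^{-y^2}$,
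$$\sup_{v,v'\in V}|Z_v-Z_{v'}|\le Cb\big(w(V)+y\,\mathrm{diam}(V)\big).$$
Apply this to $Z_v=\langle v,\varepsilon\rangle$ with $b=CB$ and $y^2=(2d+4)L$, noting that $0\in V$. A union bound over $u\le n$ completes the proof. $\square$

*Proof of Theorem 1.* With high probability, the conclusions of Lemmas 1, 3 and 4 hold for all admissible $\mathbf t_0\in\mathcal B$. Suppose that such a box is a node with $M(\mathbf t_0)\ge u=\lceil C_1L/\log L\rceil$. Choose a connected set $U$ of $u$ nodes in its cluster, including $\mathbf t_0$. By (2), $\delta^un^a\ge n^{a/2}$, so $U$ is an optimal scheme.

Repeatedly take a lowest node of $U$ whose remaining subtree has at least $r$ nodes, and remove that subtree. This partitions all but fewer than $r$ nodes into optimal schemes with sizes in $[r,2r)$. By Lemma 3, at least $u/3$ nodes of $U$ have $z(\mathbf t)>K$.

Bessel's inequality gives $\sum_U\langle\psi_{\mathbf t},f\rangle^2\le N(\mathbf t_0)\omega^2(\mathbf t_0)\le\Gamma L$, where $f$ stands for the vector $(f(\mathbf X_i))$. With Lemma 4,

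$$uK^2/3\le\sum_{\mathbf t\in U}\langle\psi_{\mathbf t},Y\rangle^2\le2\Gamma L+C\big(u\log(1/\delta)+L\big).$$

Since $\log(1/\delta)=o(K^2)$, this yields $u\le C_2L/\log L$, with $C_2$ independent of $C_1$. Taking $C_1>C_2$ gives a contradiction. $\square$

### 9.2 Proof of Theorem 2

Part (a) is a uniform concentration argument of the kind used in [5, 18, 19]. Work on the event of Lemma 1. Call a node *loud* if $\min\{N(\mathbf t),Q(\mathbf t)\}\ge\Gamma_0L$. By (8) and (9), every split of a loud node with an observation in each daughter satisfies

$$\Big|\widehat\Delta^{1/2}-(\widehat P_L\widehat P_R)^{1/2}|\mu(\mathbf t_L)-\mu(\mathbf t_R)|\Big|\le C(\sigma_{\mathbf t}+\omega(\mathbf t))\sqrt{\frac L{N(\mathbf t)}}\le\frac{2C\omega(\mathbf t)}{\sqrt{\Gamma_0}}.$$

If $\mathbf t$ is $\kappa$-regular, choose a split with $\Delta\ge\kappa\omega^2(\mathbf t)/2$. By (1), $P_LP_R\ge\kappa/2$. For large $\Gamma_0$, (7) then gives $\widehat P_L\ge P_L/9$ and $\widehat P_R\ge P_R/9$. Apply the display to this split and to the CART split, whose $\widehat\Delta$ is at least as large. For large $\Gamma_0$, the CART split satisfies

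$$\widehat P_L\widehat P_R(\mu(\mathbf t_L)-\mu(\mathbf t_R))^2\ge\alpha\,\omega^2(\mathbf t),\qquad\alpha=\kappa/648. \tag{14}$$

The two means differ by at most $\omega(\mathbf t)$, which proves (a). Enlarging $\Gamma_0$, we may also assume that $\alpha\Gamma_0\ge1$ and, by (7), that the CART split has $P_L,P_R\ge\alpha/9$.

For (b), let $A'\subset A$ be boxes with $\mathbb P(A')\ge(1-\kappa/2)\mathbb P(A)$. Centering $f$ at one of its values on $A'$ gives

$$\kappa\,\omega^2(A)\le\mathrm{Var}(f(\mathbf X)\mid\mathbf X\in A)\le\omega^2(A')+\tfrac\kappa2\,\omega^2(A).$$

Thus $\omega^2(A')\ge\kappa\omega^2(A)/2$. A daughter $D$ of a loud node $\mathbf t$ is reached by a bounded number of such moves of one face, so $\omega(D)\ge c\,\omega(\mathbf t)$.

Consequently $\min\{N,Q\}$ decreases by at most a constant factor from a loud node to either daughter. If it starts above a sufficiently large power of $L$, then all descendants in the next $\lceil\log_2L\rceil$ generations are loud. Their splits are balanced because $\delta\le\alpha$ eventually. Hence $M(\mathbf t)\ge L$. $\square$

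### 9.3 Proofs of Theorems 3 and 4

Work on the event constructed for Theorem 1 with parameters $a/2$ and $\Gamma_0$. Suppose that every box containing $\mathbf x$ is $\kappa$-regular, and let $\mathbf t^*$ be the first node on its branch that is not loud. We claim that if $N(\mathbf t^*)\ge n^{a/2}$, then

$$|\widehat Y_1(\mathbf x)-f(\mathbf x)|\le\frac{\delta^{-CL/\log L}\sigma(\mathbf x)}{\sqrt{N(\mathbf t^*)}},\qquad |\widehat Y_L(\mathbf x)-f(\mathbf x)|\le\frac{L^C\sigma(\mathbf x)}{\sqrt{N(\mathbf t^*)}}, \tag{15}$$

where the second bound assumes that every box is $\kappa$-regular.

Indeed, $Q(\mathbf t^*)<\Gamma_0L$, so Theorem 1 gives $M(\mathbf t^*)\le CL/\log L<L$. By (8), every node $\mathbf t\ni\mathbf x$ satisfies

$$|\overline Y_{\mathbf t}-f(\mathbf x)|\le\omega(\mathbf t)+C\sigma_{\mathbf t}\sqrt{L/N(\mathbf t)}. \tag{16}$$

All proper ancestors of $\mathbf t^*$ have balanced splits. The terminal node of $T_1$ containing $\mathbf x$ therefore lies in $\mathbf t^*$ and holds at least $\delta^{M(\mathbf t^*)}N(\mathbf t^*)$ observations. Also $\sigma_{\mathbf t^*}\le2B\sigma(\mathbf x)$ by (3). The first bound follows from (16).

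Since $M(\mathbf t^*)<L$, the terminal node $\mathbf t$ of $T_L$ containing $\mathbf x$ contains $\mathbf t^*$. It has $N(\mathbf t)\ge n^{a/2}$ and $M(\mathbf t)<L$, so $Q(\mathbf t)<L^C$ by Theorem 2(b). Again (3) gives $\sigma_{\mathbf t}\le2B\sigma(\mathbf x)$, and (16) gives the second bound.

It remains to bound $N(\mathbf t^*)$ from below. If $\mathbf t^*$ is not the root, let $w$ be the oscillation of $f$ on its parent. The parent is loud, so

$$N(\mathbf t^*)\ge L\sigma^2(\mathbf x)/w^2. \tag{17}$$

*Proof of Theorem 3.* Let $\mathbf t$ attain $e(\mathbf x)$. If $\mathbf t\subset\mathbf t^*$, then $N(\mathbf t^*)\ge N(\mathbf t)\ge\sigma^2(\mathbf x)/e^2(\mathbf x)$. Otherwise $w\le\omega(\mathbf t)\le e(\mathbf x)$, and (17) gives the same lower bound. This bound is at least $n^{2a}$, so (15) applies and proves the theorem. $\square$

*Proof of Theorem 4.* We use the observation of [19] that the noise floor of the impurity occurs at the optimal bandwidth. Let a proper ancestor $\mathbf t$ of $\mathbf t^*$ be split along $X_j$. Let $v$ be the total variation distance between the laws of $\mathbf X_{\setminus j}$ in its two daughters. Compare $f(\mathbf y)$ with $f(x_j,\mathbf y_{\setminus j})$ in each daughter. By (14) and (5),

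$$2\sqrt\alpha\,\omega(\mathbf t)\le|\mu(\mathbf t_L)-\mu(\mathbf t_R)|\le2H\ell_j(\mathbf t)^{\beta_j}+v\,\omega(\mathbf t),$$

where the term with $H$ is absent if $j\notin\mathcal S$.

Since $\log p_{\mathbf X}$ is uniformly continuous, there is $\ell_0>0$ such that $v\le\sqrt\alpha$ whenever $\ell_j(\mathbf t)\le\ell_0$. Also $\omega(\mathbf t)\ge w>0$, and $w$ is bounded. Hence $\ell_j(\mathbf t)\ge cw^{1/\beta_j}$ if $j\in\mathcal S$, and $\ell_j(\mathbf t)\ge\ell_0$ otherwise.

Each of these splits shortens a side by a bounded factor. Applying the bounds to the last split in each direction gives $\mathrm{vol}(\mathbf t^*)\ge cw^{1/\beta}$. As $N(\mathbf t^*)\ge L$, (7) gives $N(\mathbf t^*)\ge cnw^{1/\beta}$. Eliminating $w$ with (17),

$$N(\mathbf t^*)\ge c\big(L\sigma^2(\mathbf x)n^{2\beta}\big)^{1/(2\beta+1)}. \tag{18}$$

This also holds if $\mathbf t^*$ is the root. When $\sigma(\mathbf x)\ge n^{a-\beta}$, the right side exceeds $n^{a/2}$, so (15) proves (a).

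For (b), we may assume $a<\beta$. The nodes $\mathbf t^*$ partition the cube, and by (18) there are at most $C(n/L)^{1/(2\beta+1)}$ of them. The terminal nodes $\mathbf t$ of $T_1$ inside one $\mathbf t^*$ satisfy $n\mathbb P(\mathbf t)\le3N(\mathbf t)$. Therefore

$$\int_{\mathbf t^*}(\widehat Y_1-f)^2d\mathbb P_{\mathbf X}\le\frac6n\Big(N(\mathbf t^*)\omega^2(\mathbf t^*)+\sum_{\mathbf t}\frac{\varepsilon(\mathbf t)^2}{N(\mathbf t)}\Big).$$

The first term in parentheses is at most $CL$. By orthogonality, the sum equals $\varepsilon(\mathbf t^*)^2/N(\mathbf t^*)$ plus the sum of $\langle\psi,\varepsilon\rangle^2$ over the cluster of $\mathbf t^*$. It is at most $CL$ by (8), Lemma 4 and Theorem 1. Summing over $\mathbf t^*$ proves (b). $\square$

## A Supplemental material

### A.1 Proofs of the auxiliary lemmas

*Proof of Lemma 1.* Every box $A$ lies between boxes $A^-\subset A\subset A^+$ with endpoints in $n^{-2}\mathbb Z$ and $\mathbb P(A^+\setminus A^-)\le Cn^{-2}$, where $A^-$ may be empty. There are polynomially many grid boxes, so Bernstein's inequality and a union bound give (7).

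Given the design, boxes pick out at most $(n+1)^{2d}$ sets of observations. The sub-Gaussian tail bound then gives (8).

For a grid box, (9) follows from Hoeffding's inequality, conditionally on which observations fall in it. For a general box, (9) is trivial if $N(A)\le CL$. Otherwise, (7) gives $N(A\setminus A^-)\le CL$ and $N(A)|\mu(A)-\mu(A^-)|\le C\omega(A)/n$, so the bound transfers from $A^-$ to $A$. $\square$

*Proof of Lemma 2.* We may assume $y\le\sqrt k$. Let $S_m$ be the partial sums and let $\tau$ be their exit time from $[-y,\sqrt k]$, capped at $k$. The largest absolute increment $Z$ satisfies $\mathbb EZ^2\le CL$. Optional stopping gives $\mathbb E|S_\tau|=2\mathbb ES_\tau^-\le2(y+\mathbb EZ)\le Cy$.

Since $|S_\tau|\le\sqrt k+Z$, we have $S_\tau^2\le2\sqrt k|S_\tau|+4Z^2$. Thus $c\,\mathbb E\tau\le\mathbb ES_\tau^2\le Cy\sqrt k$. The event in question implies $\tau=k$ or $S_\tau>\sqrt k$, and Markov's inequality bounds both probabilities by $Cy/\sqrt k$. $\square$

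### A.2 Proofs of the examples

*Proof of Proposition 1.* Let $F(u)=\mathbb E[Y\mid\mathbf X\in\mathbf t,X_j=u]$ be the partial dependence function on the $j$th side $I$ of $\mathbf t$, with oscillation $w$. Suppose that $F$ is continuous and varies by at most $w/4$ over distances at most $\theta|I|$, where $\theta\le1/2$. Then $F-\mu(\mathbf t)$ has constant sign and modulus at least $w/4$ on some interval of length $\theta|I|$. Across that interval,
$$\Xi(s)=\mathbb E[(F(X_j)-\mu(\mathbf t))\mathbf 1\{X_j\le s\}\mid\mathbf X\in\mathbf t]$$
changes by at least $c\theta w$. Since $\Delta=\Xi^2/(P_LP_R)$,

$$\sup_s\Delta(j,s;\mathbf t)\ge c\theta^2w^2. \tag{19}$$

In case (a), $F'$ is an average of $\partial_jf$, so it lies between two constants of the same sign. By (19), $\sup_{j,s}\Delta\ge c\max_{j\in\mathcal S}\ell_j^2(\mathbf t)\ge c\,\omega^2(\mathbf t)$.

In case (b), $F$ equals $f_j$ plus a constant, and (6) supplies a fixed $\theta$. Apply (19) to the component with the largest oscillation.

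We next verify (6) for the stated functions. For $g(u)=|u-u_0|^\gamma$, the oscillation is at least $c|I|^\gamma$ if $u_0$ is within distance $|I|$ of $I$. Otherwise $g'$ has constant sign on $I$ and varies by a factor of at most two. Either case gives (6).

For $g\in C^R$ as stated, compactness shows that on every sufficiently short interval $I$, some $g^{(r)}$ with $1\le r\le R$ has constant sign and varies by a factor of at most two. Let $w$ be the oscillation of $g$ on $I$. An $r$th finite difference gives $|I|^r\sup_I|g^{(r)}|\le Cw$. The interpolation inequality $|I|\sup_I|g'|\le C(w+|I|^r\sup_I|g^{(r)}|)$ then gives (6) with $\gamma=1$. On longer intervals, $w$ is bounded below and (6) is immediate.

Finally, assume the non-flatness condition. By compactness, for each $j\in\mathcal S$ and each sufficiently short interval $I$, some $\partial_j^rf$ has constant sign and modulus at least $c$ on $\{x_j\in I\}$. By Rolle's theorem, $\partial_jf$ has finitely many zeros on each line in direction $j$. Hence almost every $\mathbf x$ has $\partial_jf(\mathbf x)\ne0$ for all $j\in\mathcal S$.

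For such an $\mathbf x$, the argument for (a) covers the boxes containing $\mathbf x$ whose sides in $\mathcal S$ are all shorter than some $\rho>0$. If side $j\in\mathcal S$ has length at least $\rho$, a finite difference bounds the oscillation of $F$ below by a positive constant. Since $F$ is uniformly Lipschitz and $f$ is bounded, (19) gives (4). $\square$

*Proof of Proposition 2.* Here $f(x)=\sigma(x)=x$, the assumptions hold with $B=1$, and every interval is $\frac1{16}$-regular. Theorem 4(a), with $\beta=1$ and $a=1/2$, gives the upper bound.

In both standard trees, each terminal node with at least two observations has $z^2\le\tau$, and each internal node has residual sum of squares at least $\tau$. For pruning, this holds because otherwise splitting or collapsing the node would lower the objective.

**Case I: $\tau\le1/L$.** Let $Y^*$ be the response at the largest design point, which shares a terminal node with $x=1$. Either this observation is alone in the node or it can be split off. In both cases $|\widehat Y(1)-Y^*|\le\sqrt\tau\le L^{-1/2}$. Since $Y^*-1$ is asymptotically standard normal, $|Y^*-1|\ge2L^{-1/2}$ with probability tending to one. Then $\mathcal L\ge n^{1/3}L^{-1/2}$.

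**Case II: $\tau>1/L$.** With probability tending to one, $\max_i|\xi_i|\le C\sqrt L$. By (7), a node $[0,h]$ then has residual sum of squares at most $CLh^2(nh+L)$. If it is internal, $h\ge c(nL^2)^{-1/3}$. Such a node has $Q=N$ and is loud, so its left daughter has length at least $\alpha h/9$.

The prediction is therefore constant on $[0,h_1]$, where $h_1=c(nL^2)^{-1/3}$. Its error is at least $h_1/4$ at one of the points $h_1/2$ and $h_1$, both of which exceed $n^{-1/2}$. Hence $\mathcal L\ge(nh_1)^{1/3}/4\ge c(n/L)^{2/9}\ge n^{1/5}$.

None of the events used in either case depends on $\tau$. $\square$
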